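# Coexistence of Many Near-Field and Far-Field Sources: the Resolution Limit of a Large Planar Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating emitters from the output of a sensor array is an inverse problem whose resolution is well understood for plane waves. We determine this resolution, up to constant factors, when $K$ near-field and far-field sources of unknown amplitudes are observed together by a square half-wavelength array of side $D$. The model is the exact spherical wave. The sources lie in a fixed cone in front of the array, at any range beyond a fixed multiple of $D$, infinity included. Assume that the array has at least $CK^4$ sensors per side, and that the noise, relative to the source to be resolved, is bounded by $\varepsilon\le c^K$. Then the angle by which this source must stand apart from the others is, in the worst case, of order $K(\lambda/D)\,\varepsilon^{1/(2K-1)}$. The corresponding limit in inverse range is of order $K(\lambda/D^2)\,\varepsilon^{1/(2K-1)}$. The constants depend only on the cone, so unknown ranges cost only a constant factor in angular resolution. The proof rests on an exact recurrence for the direction moments of spherical waves. For a linear array and $K\ge2$ the conclusion fails: the power of $\varepsilon$ is at most $1/(4K-4)$.

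## 1. Introduction

A large array often receives near-field (NF) and far-field (FF) sources at the same time. Estimators exist for such scenes [3] and for purely NF scenes [4]. Much less is known about the resolution that no estimator can surpass. The available results are of three kinds.

1. **Local criteria.** Boyer, El Korso, Renaux and Marcos [1] apply Smith's criterion [2] to one NF and one FF source, with known signals and in the Fresnel approximation. They obtain an Angular Resolution Limit (ARL) proportional to the noise level. Other NF criteria measure the size of one focused beam [5].
2. **Minimax limits for many FF sources.** This theory begins with Donoho [6]. For $K$ sources of unknown amplitudes, the limit scales as the power $1/(2K-1)$ of the noise [7, 8]. For a rectangular aperture, Liu and Ammari [9] show that a cluster of FF sources is resolved at a separation of order $K\varepsilon^{1/(2K-1)}$ beamwidths. Huang, Li and Liu [10] treat source counting in every dimension. These works rely on a Vandermonde structure that spherical waves do not have.
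3. **Algebraic recovery of Helmholtz point sources.** Here the data are Cauchy data on a surface enclosing the sources [11, 12], or a signal subspace on the sphere of directions [13].

We bring the minimax theory to the mixed scenes of [1]. For a square array of side $D$ and wavelength $\lambda$, we prove that

$$
\text{ARL}\asymp K\,\frac{\lambda}{D}\,\varepsilon^{\frac1{2K-1}},\qquad 
\text{resolution limit in }1/r\ \asymp K\,\frac{\lambda}{D^2}\,\varepsilon^{\frac1{2K-1}} .
$$

This holds for sources in a fixed cone and beyond a fixed multiple of $D$, for at least $CK^4$ sensors per side, and for $\varepsilon\le c^K$. The limit is the distance that one source must keep from the others, whose amplitudes and mutual distances are arbitrary. The upper bounds remain true for smaller arrays, unless the noise is exponentially small relative to the total amplitude. To our knowledge, no matching minimax bounds were known for several NF sources. The second dimension of the array is essential, as Section 4 shows.

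Several ingredients are classical. A spherical wave multiplied by a holomorphic function of its direction still solves the wave equation, as is found in Bateman [14]. The quadratic polynomial that we attach to a source is Hitchin's description of the lines through a point [15]. Holomorphic moments are used for source recovery in [9, 11]. The last step of the proof uses Frobenius' Wronskian factorization, in the spirit of [16, 17]. What is new is a recurrence that involves only the plane of the array. It both controls the moments by the data and eliminates each source at the optimal cost.

## 2. Model setup

Lengths are measured in half-wavelengths, so the wavenumber is $\pi$. The sensors occupy the points $\ell\in\{-L,\dots,L\}^2$, and $D=L\lambda$. We identify $x\in\mathbb C^2$ with $(x_1,x_2,0)$. The dot product is bilinear, $|\cdot|$ is the Hermitian norm, and $w_\pm=w_1\pm iw_2$.

A source position is a pair $p=(\theta,\rho)$, where the unit vector $\theta\in\mathbb R^3$ is the direction and $\rho\ge0$ is the inverse range. Its steering function is

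$$
a_p(x)=\frac{e^{i\pi\Phi}}{R},\qquad v=\theta-\rho x,\qquad R=\sqrt{v\cdot v},\qquad \Phi=\frac{2\,\theta\cdot x-\rho\,x\cdot x}{1+R}. \tag{1}
$$

For $\rho=0$ this is the FF wave $e^{i\pi\theta\cdot x}$. For $\rho>0$ it is the NF wave $e^{-i\pi|y-x|}/|y-x|$ emitted at $y=\theta/\rho$, normalized to be $1$ at the origin. We also need the stereographic coordinates of the direction in which the source is seen from $x$:

$$
\beta=\frac{v_+}{R+v_3},\qquad \beta^*=\frac{v_-}{R+v_3}.
$$

Fix $0<\vartheta<\pi/2$ and put $\kappa=(1+\sin\vartheta)/2$. Throughout the paper, all sources satisfy

$$
\theta_3\ge\cos\vartheta,\qquad 0\le\rho\le \frac1{AL}. \tag{2}
$$

On the complex ball $\mathcal B=\{|x|\le8L\}$ we then have $|v-\theta|\le 8/A$. We choose $A=A(\vartheta)$ so large that the functions above are holomorphic on $\mathcal B$ and satisfy

$$
\tfrac12\le|R|\le2,\qquad |\beta|,\ |\beta^*|,\ |\nabla\Phi|\le\kappa. \tag{3}
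$$

This is possible because $\nabla\Phi=(v_1,v_2)/R$, and the last three quantities are at most $\sin\vartheta$ when $v=\theta$. Since $\Phi$ is real for real $x$, it follows that $|a_p(x)|\le2e^{\pi\kappa|\operatorname{Im}x|}$ on $\mathcal B$.

A *scene* consists of at most $K$ sources $p_j$ with amplitudes $s_j\in\mathbb C$. We observe one snapshot of $\sum_js_ja_{p_j}$ on the sensors, corrupted by a noise $e$ with $\|e\|\le\varepsilon$. Here $\|\cdot\|$ is the root mean square over the sensors. The distance between two sources is counted in resolution cells:

$$
d(p,p')=L\,|\theta-\theta'|+L^2\,|\rho-\rho'|.
$$

The letters $c$ and $C$ denote positive constants that depend only on $\vartheta$ and may change at each occurrence.

## 3. Analytic ARL in the minimax sense

### 3.1. Analytical expression of the masking bound

The resolution depends on how well one source can be cancelled by $N$ others. The following inequality plays the role that the Cramér–Rao bound plays in [1].

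**Theorem 1.** *Let $L,N\ge1$, and let $p_0,\dots,p_N$ satisfy (2). They need not be distinct. Put $d_j=d(p_j,p_0)$ and $F=\sum_{j=0}^Ns_ja_{p_j}$. Then*

$$
|s_0|\prod_{j=1}^N\frac{d_j}{C\,(d_j+N)}\ \le\ \|F\|+e^{-cL}\sum_{j=0}^N|s_j|. \tag{4}
$$

*If $L\ge CN^4$, the last term can be omitted.*

Each interfering source thus contributes one factor, whatever its range and however close it is to the other interferers. Proposition 1 below shows that the product is optimal, up to the value of $C$, for distances up to order $N$ when $L\ge CN$.

### 3.2. Derivation of the bound

We write $v_j,R_j,\Phi_j,\beta_j$ for the functions attached to $p_j$. The proof works with the *direction moments*

$$
U_n=\sum_{j=0}^Ns_j\,\beta_j^{\,n}\,a_{p_j}\qquad(n\ge0).
$$

Only $U_0=F$ is observed. We measure the moments in two ways:

$$
\Gamma=\sup_n\Big(\frac1{L^2}\int_{x\in\mathbb R^2,\ |x|\le L/2}|U_n|^2\Big)^{1/2},\qquad 
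\mathcal M=\sup_n\ \sup_{x\in\mathbb C^2,\ |x|\le2L}|U_n(x)|\,e^{-\pi\kappa|\operatorname{Im}x|}.
$$

By (3), $\mathcal M\le2\sum_j|s_j|$.

#### 3.2.1. The recurrence of the direction moments

Put $\partial_\pm=\partial_1\pm i\partial_2$ and $P_\pm=\partial_\pm/(i\pi)$. To a vector $w\in\mathbb C^3$ we attach the polynomial

$$
q_w(z)=w_+-2w_3z-w_-z^2,
$$

which is linear in $w$. For a source, the identity $v_+v_-=R^2-v_3^2$ gives two factorizations:

$$
\begin{aligned}
q_v(z)&=(R+v_3)(\beta-z)(1+\beta^*z),\\
m(z):=v_+-2Rz+v_-z^2&=(R+v_3)(\beta-z)(1-\beta^*z).
\end{aligned} \tag{5}
$$

**Lemma 1.** *Let $p$ be a source. Let $f$ be a product, possibly empty, of factors $q_{v'}(\beta)$, where each $v'=\theta'-\rho'x$ belongs to some source. Then $u_n=f\beta^na_p$ satisfies*

$$
P_+u_n-2u_{n+1}+P_-u_{n+2}=0\qquad(n\ge0). \tag{6}
$$

*Proof.* We have $\partial_\pm v_\pm=0$ and $\partial_\pm v_\mp=-2\rho$, and $v_3$ is constant. Hence

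$$
\partial_\pm\Phi=\frac{v_\pm}{R},\qquad \partial_\pm R=-\frac{\rho v_\pm}{R},\qquad \partial_+\beta=\frac{\rho\beta^2}{R},\qquad \partial_-\beta=-\frac{\rho}{R}.
$$

The derivation $\mathcal D=\partial_++\beta^2\partial_-$ therefore annihilates $\beta$. It also annihilates $x_+-\beta^2x_-$. Since $q_{v'}(\beta)=q_{\theta'}(\beta)-\rho'(x_+-\beta^2x_-)$, we get $\mathcal D(f\beta^n)=0$. The left side of (6) equals

$$
e^{i\pi\Phi}\left[\frac{f\beta^n\,m(\beta)}{R^2}+\frac1{i\pi}\left(\frac{\mathcal D(f\beta^n)}{R}+\frac{\rho f\beta^n\,m(\beta)}{R^3}\right)\right],
$$

and $m(\beta)=0$ by (5). ∎

#### 3.2.2. Polynomial elimination of the interfering sources

**Lemma 2.** *The left side of (4) is at most $\Gamma$.*

*Proof.* We may assume that all $d_j>0$.

*Elimination.* Let $Z$ be the shift of sequences, $(ZV)_n=V_{n+1}$. For $0\le l\le N$ define

$$
V^{(l)}_n=e^{-i\pi\Phi_0}\sum_{j=0}^Ns_j\,\beta_j^{\,n}\,a_{p_j}\prod_{k=1}^lq_{v_k}(\beta_j).
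$$

Then $V^{(l)}=q_{v_l}(Z)V^{(l-1)}$. Since $q_{v_j}(\beta_j)=0$, only the source $p_0$ survives the last step:

$$
V_0^{(N)}=\frac{s_0H}{R_0},\qquad H=\prod_{j=1}^Nh_j,\qquad h_j=q_{v_j}(\beta_0)=q_{v_j-v_0}(\beta_0).
$$

On $\mathcal B$ we have $|v_j-v_0|\le8d_j/L$, and so $|h_j|\le Cd_j/L$.

*Each step is a first-order operator.* By Lemma 1, the sequence $e^{i\pi\Phi_0}V^{(l)}$ satisfies (6). Moving the exponential through the derivatives gives

$$
m_0(Z)V^{(l)}=-R_0\,(P_++P_-Z^2)V^{(l)},
$$

where $m_0$ is the polynomial $m$ of $p_0$. Now write $q_{v_l}=q_{v_l-v_0}+q_{v_0}$ and compare the two lines of (5). We obtain $V^{(l)}=T_lV^{(l-1)}$ with

$$
T_l=q_{v_l-v_0}(Z)-R_0\,\frac{1+\beta_0^*Z}{1-\beta_0^*Z}\,(P_++P_-Z^2).
$$

The fraction is expanded in powers of $Z$. The series converges because $|\beta_0^*|\le\kappa$ and the sequences and their first derivatives are bounded in $n$. Thus $T_l=\sum_{n\ge0}(f_n+g_n\cdot\nabla)Z^n$, with coefficients holomorphic on $\mathcal B$ and

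$$
\sum_n\sup_{\mathcal B}|f_n|\le Cd_l/L,\qquad \sum_n\sup_{\mathcal B}|g_n|\le C. \tag{7}
$$

*Integration by parts.* Convolve the indicator of the real disc of radius $3L/8$ with $N$ mollifiers of radius $L/(8N)$. This standard construction of Ehrenpreis gives a function $0\le\chi\le1$, equal to $1$ for $|x|\le L/4$ and supported in $|x|\le L/2$. It satisfies $|\partial^\alpha\chi|\le\Lambda^{|\alpha|}$ for $|\alpha|\le N$, where $\Lambda=CN/L\ge2N/L$.

For a sequence $W=(W_n)$ of smooth functions supported in $|x|\le L/2$, and for $k\le N$, put

$$
[W]_k=\sum_n\ \max_{|\alpha|\le k}\ \Lambda^{-|\alpha|}\sup|\partial^\alpha W_n|.
$$

If $f$ is holomorphic and $|f|\le1$ on $\mathcal B$, then $|\partial^\gamma f|\le\gamma!\,L^{-|\gamma|}$ on this disc. By Leibniz' rule, multiplication by $f$ or $\bar f$ increases $[W]_k$ by at most the factor $\sum_\gamma(N/(L\Lambda))^{|\gamma|}\le4$. Let $T_l^{\,t}$ be the transpose of $T_l$ for the pairing $\sum_n\int W_nV_n$. By (7),

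$$
[T_l^{\,t}W]_{k-1}\le C\,\frac{d_l+N}{L}\,[W]_k .
$$

We pair $V^{(N)}=T_N\cdots T_1V^{(0)}$ with $W=(\chi\bar H,0,0,\dots)$, for which $[W]_N\le\prod_j(Cd_j/L)$. Since $|V_n^{(0)}|=|U_n|$ at real points, this gives

$$
|s_0|\int\frac{\chi|H|^2}{R_0}\ \le\ L^2\,\Gamma\prod_{j=1}^N\frac{C\,d_j(d_j+N)}{L^2}. \tag{8}
$$

*Lower bound on $H$.* We have $q_w(z)=\nu(z)\cdot w$ with $\nu(z)=(1-z^2,\ i(1+z^2),\ -2z)$. This vector satisfies $\nu\cdot\nu=0$ and $|\nu|^2=2(1+|z|^2)^2$. For real $x$, the real and imaginary parts of $\nu(\beta_0)$ are thus orthogonal vectors of length $1+|\beta_0|^2$. Both are orthogonal to $v_0$. Therefore

$$
|h_j|=(1+|\beta_0|^2)\,\frac{|v_j\wedge v_0|}{R_0},\qquad 
v_j\wedge v_0=\theta_j\wedge\theta_0+(\rho_j\theta_0-\rho_0\theta_j)\wedge x .
$$

By (2), $|\theta_j\wedge\theta_0|\ge|\theta_j-\theta_0|\cos\vartheta$. The vector $\rho_j\theta_0-\rho_0\theta_j$ has length at least $|\rho_j-\rho_0|$, and the plane of the array contains a direction orthogonal to it. Hence some component of $v_j\wedge v_0$ is a real affine function whose modulus reaches $cd_j/L$ on the disc $|x|\le L/4$.

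For a real affine function on a disc, the mean of the logarithm of the modulus is at least the logarithm of the maximum minus an absolute constant. So the mean of $\log|h_j|$ is at least $\log(cd_j/L)$. Jensen's inequality gives

$$
\int\frac{\chi|H|^2}{R_0}\ \ge\ L^2\prod_{j=1}^N\Big(\frac{cd_j}{L}\Big)^2 .
$$

Together with (8), this proves the lemma. ∎

#### 3.2.3. From the sensors to the moments

The recurrence (6) also obeys a maximum principle in $n$. This is why the observed moment controls all the others.

**Lemma 3.** $\Gamma\le C\big(\|F\|+e^{-cL}\mathcal M\big)$.

*Proof.* We normalize $\mathcal M=1$ and put $b=(1-\kappa)/4$. Fix a real $x_0$ with $|x_0|\le L/2$. Let $0\le\eta\le1$ be a translate and dilate of a fixed smooth cutoff, equal to $1$ for $|x-x_0|\le L/4$ and supported in $|x-x_0|\le L/2$. Put $w=\eta\,e^{-b|x-x_0|^2/L}$, and let $f$ be any $U_n$.

We first show that

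$$
|\widehat{wf}(\xi)|\le Ce^{-cL}|\xi|^{-4}\qquad\text{for }|\xi|\ge\pi(\kappa+b). \tag{9}
$$

Let $u=\xi/|\xi|$, and set

$$
G(x)=e^{-i\xi\cdot x-b(x-x_0)\cdot(x-x_0)/L}f(x),\qquad I(\tau)=\int\eta(x)\,G(x-i\tau u)\,dx .
$$

For $0\le\tau\le L$ and $x$ in the support of $\eta$, we have $|G(x-i\tau u)|\le e^{-2b\tau-b|x-x_0|^2/L}$. So $I(L)$ is exponentially small in $L$. So is $I'(\tau)=i\int(\partial_u\eta)(x)\,G(x-i\tau u)\,dx$, because $\nabla\eta$ vanishes for $|x-x_0|<L/4$. Hence $|\widehat{wf}(\xi)|=|I(0)|\le Ce^{-cL}$. By Cauchy's estimates, the derivatives of $wf$ of order at most $8$ are bounded, so also $|\widehat{wf}(\xi)|\le CL^2|\xi|^{-8}$. The geometric mean of these two bounds gives (9).

The symbols of $P_\pm$ have modulus $|\xi|/\pi$, and $|\nabla w|\le bw+Ce^{-cL}$. By (9) and Plancherel's theorem,

$$
\|wP_\pm f\|_{L^2}\le(\kappa+2b)\,\|wf\|_{L^2}+Ce^{-cL}.
$$

Let $E=\sup_{n\ge0}\|wU_n\|_{L^2}$. The $U_n$ satisfy (6), so $\|wU_n\|_{L^2}\le(\kappa+2b)E+Ce^{-cL}$ for every $n\ge1$. Since $\kappa+2b<1$, it follows that $E\le\|wF\|_{L^2}+Ce^{-cL}$.

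By Poisson's formula and (9), the Fourier series of the samples of $wF$ differs from $\widehat{wF}$ by $O(e^{-cL})$ on $[-\pi,\pi]^2$. All lattice points in the support of $w$ are sensors. Using (9) again, we obtain for every $n$

$$
\int w^2|U_n|^2\le C\sum_\ell w(\ell)^2|F(\ell)|^2+Ce^{-cL}.
$$

Finally, we integrate over $|x_0|\le L/2$. The integral of $w(x)^2$ with respect to $x_0$ is at most $CL$ for all $x$, and at least $cL$ for $|x|\le L/2$. The lemma follows. ∎

Lemmas 2 and 3 prove (4).

#### 3.2.4. Removal of the exponentially small term

**Lemma 4.** *If $L\ge4N$, then $\mathcal M\le L^{CN^3}\,\Gamma$.*

*Proof.* The main point is an estimate along real lines. Let $x_*,u\in\mathbb R^2$ with $|x_*|\le2L$ and $|u|=1$. Let $n\le N$, and put $f(t)=U_n(x_*+tu)$. We claim that

$$
|f(t)|\le L^{CN^3}e^{\pi\kappa|\operatorname{Im}t|}\max_{[-1,1]}|f|\qquad(t\in\mathbb C,\ |t|\le3L). \tag{10}
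$$

*Wronskians.* By continuity, we may assume that all $\rho_j>0$ and that the monic quadratics $Q_j(t)=(y_j-x_*-tu)\cdot(y_j-x_*-tu)$ are distinct. Here $y_j=\theta_j/\rho_j$. The roots of $Q_j$ are not real. Put $r_j=\sqrt{Q_j}$. By (3), $|r_j'|\le\kappa$ for $|t|\le6L$. The function $f$ is a linear combination of the functions

$$
\frac{(y_j-x_*-tu)_+^{\,n}}{r_j\,(r_j+y_{j,3})^n}\ e^{-i\pi r_j},\qquad 0\le j\le N.
$$

We list these functions, each followed by its companion obtained by changing $r_j$ into $-r_j$. The resulting $J=2N+2$ functions are linearly independent. Indeed, exponentials of algebraic functions with nonconstant differences are linearly independent over the algebraic functions.

Let $W_l$ be the Wronskian of the first $l$ functions, with $W_0=1$. Let $\psi_l$ be $W_l$ divided by the $l$ exponential factors. After this division, the two columns of source $j$ have entries of the form $(B_1\pm B_2r_j)/E_j$. Here $B_1,B_2$ are polynomials of degree $O(N)$, and $E_j$ is a fixed power of $Q_j(Q_j-y_{j,3}^2)$, also of degree $O(N)$.

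Replace each complete pair of columns by its sum and its difference. If the $l$-th function belongs to source $j$, we see that $\psi_l$ is the product of $r_0\cdots r_{j-1}$, of a rational function of degree $O(N^2)$, and of a factor $B_1+B_2r_j$ whose polynomials have degree $O(N^2)$.

This last factor is a Laurent polynomial of degree $O(N^2)$ in $\tau=Q_j'/2+r_j$. Since $|\tau'-1|\le\kappa$, the map $\tau$ is bi-Lipschitz on the disc $|t|\le6L$. For a zero or pole $\tau_*$, let $t_*$ minimize $|\tau(t)-\tau_*|$ on this disc. Then $|\tau(t)-\tau_*|\ge c|t-t_*|$. We thus obtain a multiset $\mathcal Z$ of $M\le CN^3$ points such that, for all $l$ and $|t|\le6L$,

$$
\Big|\frac{\psi_l'}{\psi_l}\Big|\le C\,\Theta,\qquad \Theta(t)=\sum_{z\in\mathcal Z}\frac1{|t-z|}.
$$

*A differential system.* Put $\mu_l=W_l'/W_l-W_{l-1}'/W_{l-1}$, $f_0=f$ and $f_l=f_{l-1}'-\mu_lf_{l-1}$. Frobenius' factorization states that $f_l$ is the Wronskian of the first $l$ functions and $f$, divided by $W_l$. In particular, $f_J=0$. Each $\mu_l$ has the form $\pm i\pi r_j'+O(\Theta)$. Consider the vector $X=(L^lf_l)_{0\le l<J}$. Along a path with unit tangent $\zeta$, the growth rate of $\log|X|$ is at most

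$$
\pi\max_j|\operatorname{Im}(\zeta r_j')|+C\,\Theta+1/L. \tag{11}
$$

Remove the discs of radius $h=1/(8M)$ around the points of $\mathcal Z$. Every unit interval contains the abscissa of a vertical line that avoids these discs, and likewise for horizontal lines. We can therefore choose a path outside the discs as follows. It starts at a point $t_0$ with $|\operatorname{Re}t_0|,|\operatorname{Im}t_0|\le\frac12$, runs horizontally, runs vertically, and then goes around a rectangle that contains $t$ and has sides of length at most $2$.

On the horizontal part, $|\operatorname{Im}r_j'|\le C/L$, because $r_j'$ is real on the real axis and $|r_j''|\le C/L$. The rest of the path has length at most $|\operatorname{Im}t|+C$. The integral of $\Theta$ along the path is at most $CM\log(L/h)\le CN^3\log L$. Cauchy's estimates on the disc of radius $h/2$ around $t_0$ give $|X(t_0)|\le L^{CN}\sup_{|z|\le1}|f(z)|$. Integrating (11) and applying the maximum principle in the rectangle, we obtain

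$$
|f(t)|\le L^{CN^3}e^{\pi\kappa|\operatorname{Im}t|}\sup_{|z|\le1}|f(z)|. \tag{12}
$$

By the two-constants theorem, there is an absolute $\gamma>0$ such that

$$
\sup_{|z|\le1}|f|\le\Big(\max_{[-1,1]}|f|\Big)^{\gamma}\Big(\sup_{|z|\le2}|f|\Big)^{1-\gamma}.
$$

Bounding the last factor by (12) gives $\sup_{|z|\le1}|f|\le L^{CN^3}\max_{[-1,1]}|f|$. This proves (10).

*Conclusion.* For fixed $x\in\mathcal B$, we have $\sum_nU_n(x)z^n=\Pi(z)/\prod_j(1-\beta_jz)$. The polynomial $\Pi$ has degree at most $N$, and its coefficients are bounded by $2^{N+1}\max_{n\le N}|U_n(x)|$. Cauchy's estimate on $|z|=1$ gives

$$
\sup_n|U_n(x)|\le C^N\max_{n\le N}|U_n(x)|.
$$

For a complex $x$ with $|x|\le2L$, apply (10) on the line through $\operatorname{Re}x$ with direction $\operatorname{Im}x$, and then on lines through the origin. This shows that $|U_n(x)|\ge\omega\mathcal M$ for some $n\le N$ and some real $|x|\le1$, where $\omega=L^{-CN^3}$. Since $|\nabla U_n|\le C\mathcal M$ near this point, $|U_n|\ge\omega\mathcal M/2$ on a disc of radius $c\omega$. Hence $\Gamma\ge c\omega^2\mathcal M/L$. ∎

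By Lemmas 3 and 4, $\Gamma\le C\|F\|+Ce^{-cL}L^{CN^3}\Gamma$. If $L$ is at least a sufficiently large multiple of $N^4$, the last coefficient is at most $1/2$. Then $\Gamma\le C\|F\|$, and Lemma 2 completes the proof of Theorem 1. ∎

### 3.3. Analytic expression of the ARL

We first construct the extremal scenes. Consider the two families of positions

$$
p(t)=\Big(\big(t/L,\ 0,\ \sqrt{1-t^2/L^2}\big),\ 0\Big)\qquad\text{and}\qquad p(t)=\Big((0,0,1),\ t/L^2\Big).
$$

The first consists of FF sources. The second consists of one FF source and of NF sources in the same direction. In both, $t\le d(p(t),p(0))\le2t$.

**Proposition 1.** *Let $L\ge CN$ and $0<t_1<\dots<t_N\le N$. In either family there are amplitudes $s_j$ such that*

$$
\Big\|a_{p(0)}+\sum_{j=1}^Ns_ja_{p(t_j)}\Big\|\le\prod_{j=1}^N\frac{Ct_j}{N},\qquad |s_j|=\prod_{k\ne j}\frac{t_k}{|t_k-t_j|}.
$$

*Proof.* The positions satisfy (2) because $L\ge CN$. At each sensor, (1) shows that $a_{p(t)}$ is holomorphic in $|t|\le2N$ and bounded there by $e^{CN}$. By the residue theorem, the integral

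$$
\frac{\prod_j(-t_j)}{2\pi i}\oint_{|t|=2N}\frac{a_{p(t)}\,dt}{t\prod_j(t-t_j)}
$$

is a combination of the stated form. On the contour $|t-t_j|\ge N$, which gives the bound. ∎

We now define the resolution without reference to any estimator. Given a direction $\theta_0$ and $\delta>0$, consider two hypotheses on a scene.

- $\mathcal H_0$: every source satisfies $|\theta-\theta_0|\ge\delta$.
- $\mathcal H_1$: one source has direction $\theta_0$ and an amplitude of modulus at least $1$, and every other source satisfies $|\theta-\theta_0|\ge\delta$.

All remaining parameters are unknown. The ARL $\delta_{\rm ang}$ is the infimum of the $\delta$ such that, for every $\theta_0$, no observation is compatible with both hypotheses. The inverse-range limit $\delta_{\rm ran}$ is defined in the same way, with $\rho$ in place of $\theta$.

**Theorem 2.** *Let the sources satisfy (2), and let $K\ge1$ and $0<\varepsilon\le c^K$. Assume that*

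*(a) $L\ge CK^4$, or that*

*(b) $L\ge CK$ and the scenes are restricted by $\sum_j|s_j|\le S$, where $C^K\le S\le\varepsilon e^{cL}$.*

*Then*

$$
c\,\frac KL\,\varepsilon^{\frac1{2K-1}}\le\delta_{\rm ang}\le C\,\frac KL\,\varepsilon^{\frac1{2K-1}},\qquad 
c\,\frac K{L^2}\,\varepsilon^{\frac1{2K-1}}\le\delta_{\rm ran}\le C\,\frac K{L^2}\,\varepsilon^{\frac1{2K-1}}.
$$

*The lower bound on $\delta_{\rm ang}$ holds even if all sources are known to be in the far field.*

*Proof.* Put $N=2K-1$. Put $\Delta=L\delta$ for the angle and $\Delta=L^2\delta$ for the inverse range.

Suppose that an observation is compatible with both hypotheses. The difference $F$ of the two noise-free outputs satisfies $\|F\|\le2\varepsilon$. It consists of one source with $|s_0|\ge1$ and of $N$ sources with $d_j\ge\Delta$, some of which may have amplitude zero. In both cases (a) and (b), Theorem 1 gives

$$
\frac{\Delta}{\Delta+N}\le C\,(4\varepsilon)^{1/N}.
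$$

The right side is at most $1/2$ because $\varepsilon\le c^K$. Hence $\Delta\le CN\varepsilon^{1/N}$, which proves the upper bounds.

Conversely, let $\Delta\le cN\varepsilon^{1/N}$, and apply Proposition 1 with $t_j=\Delta(1+j/N)$. Use the first family for the angle and the second for the inverse range. The resulting combination of $2K$ sources has norm at most $(C\Delta/N)^N\le\varepsilon$. Its amplitudes satisfy

$$
\sum_{j=1}^N|s_j|\le\sum_{j=1}^N\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}\le C^K .
$$

Place $p(0)$ and $K-1$ other sources in one scene. Place the remaining $K$ sources, with opposite signs, in a second scene. These scenes satisfy $\mathcal H_1$ and $\mathcal H_0$, and their outputs differ by at most $\varepsilon$. ∎

The same inequality gives uniqueness and a bound on the localization error.

**Corollary 1.** *Let $L\ge CK^4$, and let all sources satisfy (2).*

*(i) A noise-free snapshot determines the scene, with no separation assumption.*

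*(ii) Let a scene have $K$ sources with $|s_j|\ge1$ and mutual distances $d\ge\Delta$, where $CK\varepsilon^{1/(2K-1)}\le\Delta\le K$. Consider any scene whose noise-free output is within $2\varepsilon$ of that of the first. Then it has exactly $K$ sources, and they can be matched with the true ones so that each pair satisfies*

$$
d\le CK\varepsilon\,(CK/\Delta)^{2K-2}.
$$

*Proof.* For (i), merge equal positions in the difference of two scenes, and apply Theorem 1 with each position as $p_0$.

For (ii), put $N=2K-1$. If no fitted source were at distance less than $\Delta/2$ from some true source, Theorem 1 would give $(c\Delta/N)^N\le2\varepsilon$. This contradicts the assumption on $\Delta$. The $K$ open balls of radius $\Delta/2$ are disjoint, so each contains exactly one fitted source. If that source is at distance $d$ from the centre, Theorem 1 gives $(cd/N)(c\Delta/N)^{N-1}\le2\varepsilon$. ∎

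## 4. Illustrations

### 4.1. A linear array does not reach this limit

We keep only the row of sensors $\ell_2=0$, and only sources in the plane $\theta_2=0$. This is the geometry of [1]. The ARL is defined as before, with the root mean square taken over the row.

**Proposition 2.** *For every $K\ge2$ there is $c_K>0$, depending only on $K$ and $\vartheta$, such that the linear array satisfies*

$$
\delta_{\rm ang}\ge\frac{c_K}{L}\,\varepsilon^{\frac1{4K-4}}\qquad\text{for all }L\ge1\text{ and }0<\varepsilon\le1 .
$$

*Proof.* Let $\delta$ be the right side, and put $u=\delta^2x_1^2$. The two FF sources with directions $(\pm\delta,0,\sqrt{1-\delta^2})$ and unit amplitudes produce $2\cos(\pi\sqrt u)$, an entire function of $u$.

Take $J=2K-2$ sources in the direction $(0,0,1)$, with $\rho_j=j\delta^2$ for $0\le j<J$. All these sources satisfy (2) when $c_K$ is small. On the row, the $J$ steering functions are

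$$
\frac1{R_j}\exp\Big(-\frac{i\pi ju}{1+R_j}\Big),\qquad R_j=\sqrt{1+j^2\delta^2u}.
$$

They are holomorphic in $(u,\delta)$ for $|u|\le2$ and small $\delta$, and they reduce to $e^{-i\pi ju/2}$ at $\delta=0$. The matrix of their derivatives of orders $0,\dots,J-1$ at $u=0$ is therefore close to an invertible Vandermonde matrix.

Hence some combination of them, with coefficients bounded in terms of $K$, agrees with $2\cos(\pi\sqrt u)$ up to an error $C_K|u|^{J}$ for $|u|\le1$. On the sensors this error is at most $C_K(\delta L)^{4K-4}\le\varepsilon$. Split the $2K$ sources into two scenes as in Theorem 2, with one of the two oblique FF sources as the target. ∎

Since $4K-4>2K-1$, NF sources hide an FF source from a linear array much better than Theorem 2 allows on a planar array. The difference already appears for $K=2$.

### 4.2. White Gaussian noise

Let the noise be white circular Gaussian with variance $\sigma^2$, as in [1]. Assume that $L\ge CK^4$ and restrict the scenes by $\sum_j|s_j|\le S$. Let $F$ be the true noise-free output and $\widehat F$ its maximum-likelihood fit.

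On the sensors, $a_p$ is $C$-Lipschitz for the distance $d$. The noise-free outputs therefore have a $\sigma L^{-2}$-net with at most $e^{C\mathcal E}$ points, where $\mathcal E=K\log(2L+S/\sigma)$. By a union bound, with probability at least $0.99$ we have $\|e\|\le C\sigma$ and

$$
|\langle e,G-F\rangle|\le C\sigma\sqrt{\mathcal E}\,\|G-F\|/L
$$

for every point $G$ of the net. The least-squares inequality $\|\widehat F-F\|^2\le2\operatorname{Re}\langle e,\widehat F-F\rangle$ then gives $\|\widehat F-F\|\le C\sigma\sqrt{\mathcal E}/L$. On this event, Corollary 1(ii) applies to the maximum-likelihood estimator with $\varepsilon=C\sigma\sqrt{\mathcal E}/L$.

Conversely, two scenes whose outputs differ by at most $c\sigma/L$ generate nearly identical laws. The effective noise level is thus $\sigma/L$, up to the factor $\sqrt{\mathcal E}$.

## 5. Conclusion

We have determined the worst-case resolution of one source among $K$ coexisting NF and FF sources, in angle and in inverse range, for a large planar array at low noise. The result holds in the exact wave model, for sources in a fixed cone and beyond a fixed multiple of the aperture. Its dependence on $K$, on the aperture and on the noise is optimal up to constants. On such an array the angular limit has the same order as for FF sources alone, while on a linear array it is strictly worse.

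Three questions remain. We do not know whether $L\ge CK^4$ can be replaced by $L\ge CK$ with no restriction on the amplitudes. The factor $K$ is optimal in Theorem 2, but it may not be optimal for the pairwise separated scenes of Corollary 1; the same gap appears for FF sources in [9, 10]. Finally, Proposition 2 bounds the exponent of the linear array on one side only.
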